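\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{A Simpler Rounding for Stochastic Non-preemptive Co-flow Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-flow is a group of data transfers that finishes when its last transfer does. Mao, Aggarwal and Chiang studied non-preemptive co-flow scheduling on $m$ servers, with independent integer flow sizes whose squared coefficients of variation are at most $\Delta$. They stated that rounding a time-indexed relaxation costs each co-flow, in expectation, a factor of at most $(2\log m+1)(1+\sqrt m\Delta)(1+m\Delta)(3+\Delta)/2$, with $2+\Delta$ replacing $(3+\Delta)/2$ under release times. We give a short, self-contained proof of both guarantees, reading $\log$ as $\log_2$. We use a different and simpler rounding, and show that the original one can violate the stated bounds. Our factor never exceeds $8.66(1+\Delta/2)(1+m\Delta/2)$. With natural logarithms, this proof gives the stated factors for $m=1$ and $m\ge11$, and at most $1.18$ times them otherwise.
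\end{abstract}

\section{Introduction}

A stage of a data-parallel computation often cannot begin until a whole group of transfers between servers has finished. Such a group is called a co-flow \cite{CS}. When transfer sizes are random and transfers cannot be interrupted, a scheduler must commit two ports to each transfer without knowing when it will get them back.

Mao, Aggarwal and Chiang \cite{MAC} proposed to solve a time-indexed linear program (LP) for this problem and round it with an algorithm called NPSCS. Suppose there are $m$ servers, and the sizes are independent integer random variables with squared coefficient of variation at most $\Delta$. Their main theorem \cite[Theorem 2]{MAC} compares the completion time $C_k$ of each co-flow with its LP value. For zero release times it reads
\begin{equation}\label{goal0}
\frac{\E[C_k]}{C_k^{LP}}\le(2\log m+1)(1+\sqrt m\Delta)(1+m\Delta)\frac{3+\Delta}{2}.
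\end{equation}
The version with release times \cite[Theorem 3]{MAC} is
\begin{equation}\label{goalr}
\frac{\E[C_k]}{C_k^{LP}}\le(2\log m+1)(1+\sqrt m\Delta)(1+m\Delta)(2+\Delta).
\end{equation}
Their argument relies on a matrix decomposition theorem for switches \cite{KKLS} and an inequality for expected maxima \cite{Dev}.

We reach these guarantees without either tool. Each co-flow receives a numerical label, and flows start greedily, except that each port serves smaller labels first. One inequality bounds both the mean and the variance of the load of a port. A short induction then bounds completion times by loads. When $m$ is small, we simply count all the work with smaller labels.

Our contributions, under the assumptions above, are these.
\begin{enumerate}
\item We prove \eqref{goal0} and \eqref{goalr} for our rounding, with $\log=\log_2$, for all $m$, all $\Delta$ and every feasible LP solution. The factor is in fact at most $8.66(1+\Delta/2)(1+m\Delta/2)$.
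\item We show that the rounding has to change. Started from a suitable optimal LP solution, NPSCS loses a factor $\Omega(m^{1/3})$ on deterministic instances if the ports follow its list. So what we prove is the guarantee of \cite{MAC}, against the same LP, and not the assertion that NPSCS attains it.
\end{enumerate}

The base of the logarithm is not specified in \cite{MAC}. If it is $e$, our bounds on $\E[C_k]$ give \eqref{goal0} and \eqref{goalr} for $m=1$ and $m\ge11$, and fall short by a factor of at most $1.18$ otherwise. For the weaker measure of completion time defined in \cite[Section III]{MAC}, we obtain base $e$ for every $m$.

Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} gives the algorithm. It is analyzed in Section~\ref{sec:proof}, and with release times in Section~\ref{sec:release}. Section~\ref{sec:con} concludes. The appendices, which the main proof does not use, treat NPSCS and natural logarithms.

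\section{Related Work}\label{sec:related}

Our ingredients come from three lines of work.

\subsection{Co-flow scheduling}
For deterministic preemptive co-flows, Qiu, Stein and Zhong \cite{QSZ} obtained the first constant ratio; see \cite{RS} for later improvements. The result closest to ours is due to Lindermayr, Liu and Megow \cite{LLM}, who obtain the ratio $10.874$ for deterministic non-preemptive co-flows. They form geometric batches from an LP solution and schedule each batch greedily, building on a method of Queyranne and Sviridenko \cite{QS}. That constant is too large for \eqref{goal0} when $m$ is small, and the result does not cover random sizes. We also use geometric classes, but a flow waits for earlier classes only at its own two ports.

\subsection{Shop scheduling}
In a greedy open shop schedule, an operation waits only while its job or its machine is busy. This observation, attributed to Racsm\'any in \cite{BF}, underlies Lemma~\ref{lem:wait}. Greedy rules that hold back operations of low priority appear in work on open shops and data migration \cite{QS,GHKS}, and our rule belongs to this family. Geometric classes, and a random offset for them, go back at least to \cite{HSSW,CPSSSW}.

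\subsection{Stochastic scheduling on parallel machines}
The LP of \cite{MAC} adapts that of Skutella, Sviridenko and Uetz \cite{SSU}. The moment computation \eqref{moment} and the idea of ordering jobs by times sampled from the LP are taken from \cite{SSU}; we sample one time for a whole co-flow. Inequality \eqref{quad} is a form of Queyranne's inequality \cite{Q}, which was used to bound loads in \cite{HSSW} and extended to random sizes in \cite{MSU}. We keep its sum of squares and use it to bound a variance.

\section{Problem Formulation}\label{sec:model}

Each of the $m$ servers has a source port and a sink port, so there are $2m$ ports. Co-flow $k\in\{1,\dots,N\}$ has a weight $w_k\ge0$ and a nonempty set $\T_k$ of flows, at most one for each source--sink pair. We write $f\ni p$ if flow $f$ uses port $p$.

Flow $f$ has an integer release time $r_f\ge0$ and a random size $S_f\in\{0,1,\dots\}$. Once started, it holds both its ports for $S_f$ time units. A port serves one flow at a time. The sizes are independent, their distributions are known, and
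\[
\mu_f=\E[S_f]>0,\qquad \operatorname{Var}(S_f)\le\Delta\mu_f^2 .
\]
A policy starts flows at integer times and learns $S_f$ only by running $f$.

\begin{definition}
Let $C_f$ be the time at which $f$ finishes, and let $C_k=\max_{f\in\T_k}C_f$. The problem is to find a policy minimizing $\sum_k w_k\E[C_k]$.
\end{definition}

The proofs in \cite{MAC} end with a bound on $\E[C_k]$, whereas Section III of that paper defines the objective through $\max_{f\in\T_k}\E[C_f]$. The latter is at most $\E[C_k]$, so our theorems cover both.

\section{Proposed Algorithm}\label{sec:alg}

The LP of \cite{MAC} has variables $C_k^{LP}$ and $y_{f,t}\ge0$ for integers $t\ge0$, with $y_{f,t}=0$ for $t<r_f$. For real $s\ge0$ put
\[
x_f(s)=\sum_{t\le s}y_{f,t}\Pr(S_f>s-t),
\]
which depends only on $\lfloor s\rfloor$. The LP minimizes $\sum_kw_kC_k^{LP}$ subject to
\begin{align}
&\textstyle\sum_t y_{f,t}=1 &&\text{for all } f,\label{lp1}\\
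&\textstyle\sum_{f\ni p}x_f(s)\le1 &&\text{for all } p,\ s,\label{lp2}\\
&\textstyle\sum_t y_{f,t}(t+\mu_f)\le C_k^{LP} &&\text{for all } k,\ f\in\T_k.\label{lp3}
\end{align}
(The version printed in \cite{MAC} has $\Pr(S_f\ge s-t)$, which charges each flow one extra slot. Its feasible solutions are feasible here, so our bounds apply to them too.)

This is a relaxation. Given a policy, let $y_{f,t}$ be the probability that $f$ starts at $t$. That event is independent of $S_f$, so $x_f(s)$ is the probability that $f$ is running at time $s$, and the constraints hold with $C_k^{LP}=\E[C_k]$. For an optimal LP solution, a common bound on the ratios $\E[C_k]/C_k^{LP}$ is therefore an approximation ratio.

Our subject is the rounding, so fix any feasible solution. Put
\[
d_k=(1+\Delta/2)\,C_k^{LP}.
\]
For $f\in\T_k$, constraints \eqref{lp1} and \eqref{lp3} give $r_f+\mu_f\le C_k^{LP}$. Integrating the tail of $S_f$ gives $\int_0^\infty x_f=\mu_f$ and
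\begin{align}
\int_0^\infty s\,x_f(s)\,ds&=\sum_t y_{f,t}\Bigl(t\mu_f+\tfrac12\E[S_f^2]\Bigr)\nonumber\\
&\le\mu_f(C_k^{LP}-\mu_f)+\tfrac12(1+\Delta)\mu_f^2\nonumber\\
&\le\mu_f\,(d_k-\mu_f/2).\label{moment}
\end{align}

We give each co-flow a label $\lambda_k$, which its flows inherit. The labels are drawn independently of the sizes, in one of two ways.
\begin{itemize}
\item \emph{Rounded labels.} Draw one $U$ uniformly from $[0,1)$. Let $\lambda_k$ be the least number $2^{U+n}$, $n\in\mathbb Z$, that is at least $d_k$.
\item \emph{Sampled labels.} Put $\xi_k=\sum_{f\in\T_k}x_f$ and $W_k=\sum_{f\in\T_k}\mu_f$. Draw the $\lambda_k$ independently, with densities $\xi_k/W_k$.
\end{itemize}
Algorithm~\ref{alg} turns labels into a policy.

\begin{algorithm}[htbp]
\caption{Greedy dispatch by labels}\label{alg}
\begin{algorithmic}[1]
\STATE Call a flow \emph{ready} once it is released and all flows of smaller label that share a port with it have finished.
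\STATE Whenever some ready, unstarted flow has both ports free, start one such flow, chosen arbitrarily.
\end{algorithmic}
\end{algorithm}

\section{Approximation Guarantee}\label{sec:proof}

Throughout, let $\kappa=(1+\Delta/2)(1+m\Delta/2)$. Comparing factors gives
\begin{equation}\label{kappa}
\kappa\le(1+\sqrt m\Delta)(1+m\Delta).
\end{equation}

\begin{theorem}\label{thm0}
In the model of Section~\ref{sec:model} with zero release times, run Algorithm~\ref{alg} with sampled labels if $m\le6$ and rounded labels otherwise. Then $\E[C_k]\le\rho_m\kappa\,C_k^{LP}$ for every $k$, where
\[
\rho_1=1,\qquad \rho_m=\min\{m+2,\ 6/\ln2\}\quad(m\ge2).
\]
In particular, \eqref{goal0} holds with $\log=\log_2$.
\end{theorem}

The proof uses three lemmas, all of which allow release times.

\subsection{Port loads}

For $T>0$, let $X_p(T)$ be the total size of the flows at port $p$ whose co-flow has $d_k\le T$. Put
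\[
Z(T)=\max\{2T,\ \max_pX_p(T)\}.
\]
The first lemma rests on the fact that a port whose mean load is close to $2T$ has a small variance.

\begin{lemma}\label{lem:load}
$\E[X_p(T)]\le2T$ and $\E[Z(T)]\le(2+m\Delta)T$.
\end{lemma}
\begin{proof}
Fix a port $p$ for which $X_p(T)$ counts at least one flow. Let $L$, $Q$ and $x$ be the sums of $\mu_f$, $\mu_f^2$ and $x_f$ over the counted flows. Then $0\le x\le1$ by \eqref{lp2}, and $\int x=L$. Among such functions, the indicator of $[0,L]$ has the least first moment. Hence \eqref{moment} gives
\begin{equation}\label{quad}
L^2/2\le\int_0^\infty s\,x(s)\,ds\le TL-Q/2 .
\end{equation}
Thus $0<Q\le L(2T-L)$, and in particular $\E[X_p(T)]=L<2T$.

By independence, $\operatorname{Var}(X_p(T))\le\Delta Q$. For real $u$ and $a>0$ we have $(u-a)^+\le u^2/(4a)$. Taking $u=X_p(T)-L$ and $a=2T-L$ yields
\[
\E[(X_p(T)-2T)^+]\le\frac{\Delta Q}{4(2T-L)}\le\frac{\Delta L}{4}\le\frac{\Delta T}{2}.
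\]
Finally, $Z(T)\le2T+\sum_p(X_p(T)-2T)^+$, and there are $2m$ ports.
\end{proof}

\subsection{Approximation result}

The next two lemmas hold for every realization of the labels and sizes. For a flow $f$, define:
\begin{itemize}
\item $a_f$, the time at which $f$ becomes ready;
\item $B_f$, the total size of the flows that have the same label as $f$ and share a port with it, including $f$;
\item $V_f$, the total size of all flows of smaller label;
\item $r_f^*$, the latest release time among flows of smaller or equal label.
\end{itemize}

\begin{lemma}\label{lem:wait}
For any labels, $C_f\le a_f+B_f$ and $a_f\le r_f^*+V_f$.
\end{lemma}
\begin{proof}
While $f$ is ready and unfinished, some flow $g$, possibly $f$ itself, is running on one of its ports. The label of $g$ is not smaller than that of $f$, since $f$ is ready. It is not larger, since $g$ is ready and $f$ is unfinished. So $g$ is counted in $B_f$, which proves the first bound.

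At any time in $[r_f^*,a_f)$, some flow of smaller label than $f$ is unfinished. One of least label is ready, so by the previous paragraph a flow of that label is running. This proves the second bound.
\end{proof}

Put $R(T)=Z(T/2)+Z(T/4)+\cdots$, and note that $R(T)\ge2T$.

\begin{lemma}\label{lem:chain}
With rounded labels, a flow $f$ with ports $p,q$ and label $T$ satisfies
\[
C_f\le X_p(T)+X_q(T)+R(T).
\]
\end{lemma}
\begin{proof}
For a label value $T$, the conditions $d_k\le T$ and $\lambda_k\le T$ are equivalent. So $X_p(T)$ counts exactly the flows at $p$ of label at most $T$.

We use induction on the label, together with $C_f\le a_f+B_f$. If $a_f=r_f$, the claim follows from $r_f\le T\le R(T)$. Otherwise $a_f=C_g$ for a flow $g$ of label $T'\in\{T/2,T/4,\dots\}$ that shares a port with $f$, say $p$. By induction,
\[
a_f\le X_p(T')+Z(T')+R(T')\le X_p(T')+R(T).
\]
The sums $X_p(T')$ and $B_f$ count disjoint sets of flows, all at $p$ or $q$ and of label at most $T$. Hence $X_p(T')+B_f\le X_p(T)+X_q(T)$.
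\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm0}]
\emph{Rounded labels.} Lemma~\ref{lem:chain} gives $C_k\le2Z(\lambda_k)+R(\lambda_k)$. By Lemma~\ref{lem:load},
\[
\E[C_k\mid U]\le3(2+m\Delta)\lambda_k.
\]
Since $\log_2(\lambda_k/d_k)$ is uniform on $[0,1)$, we have $\E[\lambda_k]=d_k/\ln2$. Therefore
\begin{equation}\label{rounded}
\E[C_k]\le(6/\ln2)\,\kappa\,C_k^{LP}.
\end{equation}

\emph{Sampled labels.} The labels of the co-flows are almost surely distinct, and $\E[\lambda_k]\le d_k$ by \eqref{moment}. All $f\in\T_k$ have the same value $V_f=V$. Summing \eqref{lp2} over the source ports gives $\sum_h\xi_h\le m$, so
\[
\E[V\mid\lambda_k]=\sum_{h\ne k}\int_0^{\lambda_k}\xi_h\le m\lambda_k-\int_0^{\lambda_k}\xi_k .
\]
The last integral is uniform on $[0,W_k]$, because $\lambda_k$ has density $\xi_k/W_k$. Thus
\begin{equation}\label{before}
\E[V]\le m\,\E[\lambda_k]-W_k/2 .
\end{equation}
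For $f\in\T_k$, the sum $B_f$ is at most $\sum_{g\in\T_k}S_g$ and at most $2Z(d_k)$, hence at most their average. Lemma~\ref{lem:wait} now gives
\[
C_k\le V+\tfrac12\textstyle\sum_{g\in\T_k}S_g+Z(d_k).
\]
By \eqref{before} and Lemma~\ref{lem:load},
\[
\E[C_k]\le(m+2+m\Delta)\,d_k\le(m+2)\,\kappa\,C_k^{LP}.
\]
If $\T_k=\{f\}$, as is always the case for $m=1$, we can do better. Then $C_k\le V+S_f$ and $\E[\lambda_k]\le d_k-\mu_f/2$, so \eqref{before} gives
\begin{equation}\label{single}
\E[C_k]\le\E[V+S_f]\le m\,d_k .
\end{equation}

\emph{Comparison with \eqref{goal0}.} By \eqref{kappa}, it suffices to check that $\rho_m\le3\log_2m+3/2$. For $m=1,\dots,5$ the left side is $1,4,5,6,7$ and the right side is at least $1.5,\,4.5,\,6,\,7.5,\,8$. For $m\ge6$ the right side exceeds $9$, while $6/\ln2<8.66$.
\end{proof}

\begin{rem}
For deterministic sizes $\kappa=1$, so the factor is below $8.66$ for every $m$.
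\end{rem}

\section{Results for General Release Times}\label{sec:release}

\begin{theorem}\label{thmr}
In the model of Section~\ref{sec:model}, run Algorithm~\ref{alg} with sampled labels if $m=1$, with $\lambda_k=d_k$ if $m\in\{2,3\}$, and with rounded labels otherwise. Then $\E[C_k]\le\rho'_m\kappa\,C_k^{LP}$ for every $k$, where
\[
\rho'_1=2,\qquad \rho'_m=\min\{2m+1,\ 6/\ln2\}\quad(m\ge2).
\]
In particular, \eqref{goalr} holds with $\log=\log_2$.
\end{theorem}
\begin{proof}
The proof of \eqref{rounded} already allows release times.

With $\lambda_k=d_k$, each $f\in\T_k$ has $r_f^*\le d_k$. Also $V_f+B_f$ is at most the sum of $X_p(d_k)$ over the $m$ source ports. Lemmas~\ref{lem:load} and~\ref{lem:wait} give $\E[C_k]\le(2m+1)d_k$.

With sampled labels, suppose that every co-flow is a single flow, as it is for $m=1$. Since $x_f$ vanishes before $r_f$, each flow's label is almost surely at least its release time. So $r_f^*\le\lambda_k$ for $f\in\T_k$, and the bound on $\E[V+S_f]$ in \eqref{single} gives
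\begin{equation}\label{singler}
\E[C_k]\le\E[\lambda_k+V+S_f]\le(m+1)\,d_k .
\end{equation}

By \eqref{kappa}, it remains to check that $\rho'_m\le4\log_2m+2$. For $m=1,2,3$ the left side is $2,5,7$ and the right side is at least $2,6,8$. For $m\ge4$ the right side is at least $10$.
\end{proof}

\section{Conclusions}\label{sec:con}

For independent flow sizes, greedy dispatch by labels attains the guarantees stated in \cite{MAC}, with binary logarithms, both with and without release times. It needs no decomposition into matchings, and it replaces the logarithmic factor by a constant.

\appendices

\section{Why the Rounding Must Change}

NPSCS gives each flow $f$, independently, a tentative time $t+b$. Here $t$ is drawn with probability $y_{f,t}$, and $b\in\{0,1,\dots\}$ is drawn independently with probability $\Pr(S_f>b)/\mu_f$. (The strict inequality is needed for these probabilities to sum to one.) Flows with equal tentative time form a group. Each group is split into matchings, and the groups are listed by increasing tentative time.

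Suppose first that the groups run one after another, as in the analysis in \cite{MAC}. Take one co-flow with $m$ flows $(i,i)$, each of deterministic size $P$, where $(i,j)$ denotes a flow from source $i$ to sink $j$. The unique LP optimum starts them all at time $0$ and has $C_1^{LP}=P$. The tentative times are uniform on $\{0,\dots,P-1\}$, so they are distinct with probability tending to $1$ as $P\to\infty$. Hence $\E[C_1]/C_1^{LP}\to m$.

The gap in the argument lies between Lemmas 1 and 3 of \cite{MAC}. The first bounds the load of a port in a group on average over the tentative times, while the second needs that bound for the group actually drawn. Letting the groups overlap does not restore the theorem.

\begin{proposition}
For infinitely many $m$, there are a deterministic instance with one co-flow and zero release times, and an optimal LP solution, with the following property. If each port serves its flows in order of their NPSCS tentative times, then some flow $f$ has $\E[C_f]=\Omega(m^{1/3})\,C_1^{LP}$.
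\end{proposition}
\begin{proof}
Let $P=n^3$ and $m=P+2$. Flow $(m,m)$ has size $2P$. For $i,j\le P+1$, flow $(i,j)$ has size $P$ if $i=j$ and size $1$ otherwise.

In the LP, start $(m,m)$ at time $0$. Start every other diagonal flow at $0$ or $P$ with probability $1/2$ each, and every unit flow uniformly in $\{0,\dots,2P-1\}$. Each port of the first $P+1$ servers then has usage $1/2+P/(2P)=1$ on $[0,2P)$ and none later. This solution is feasible with $C_1^{LP}=2P$, and it is optimal because of flow $(m,m)$.

The tentative times of the flows other than $(m,m)$ are independent and uniform on $\{0,\dots,2P-1\}$. Cut this range into $n$ consecutive windows of equal length. Fix $j\le P+1$ and $3\le a\le n$. The probability that no $i\ne j$ has $(i,i)$ in window $a-2$ and $(i,j)$ in window $a-1$ is
\[
(1-n^{-2})^P\le e^{-n}.
\]
By a union bound, with probability $1-o(1)$ such an $i$ exists for every $j$ and $a$.

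On this event, a flow $(j,j)$ in window $a\ge3$ follows a flow $(i,j)$, which follows a flow $(i,i)$ in window $a-2$. By induction, a diagonal flow in window $a$ finishes no earlier than $aP/2$. Flow $(1,1)$ lies in a window $a\ge n/2$ with probability at least $1/2$. Its expected completion time is therefore $\Omega(nP)$.
\end{proof}

\section{Natural Logarithms}

Direct evaluation gives $\rho_m\le3\ln m+3/2$ for $m=1$ and $m\ge11$, and $\rho'_m\le4\ln m+2$ for $m=1$ and $m\ge6$. In these ranges our theorems give \eqref{goal0} and \eqref{goalr}, respectively, with $\log=\ln$. For the remaining $m$ they give these bounds only up to a factor $1.18$, the worst case being $\rho_7$. For the measure defined in \cite[Section III]{MAC} there is no such loss.

\begin{proposition}
In the model of Section~\ref{sec:model}, the flows can be labeled so that Algorithm~\ref{alg} satisfies \eqref{goalr}, and also \eqref{goal0} when release times are zero, with $\log=\ln$ and with $\max_{f\in\T_k}\E[C_f]$ in place of $\E[C_k]$.
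\end{proposition}
\begin{proof}
For $m\le7$, treat each $f\in\T_k$ as a separate co-flow with LP value $C_k^{LP}$, and use sampled labels. Then \eqref{single} and \eqref{singler} apply. They suffice because $m\le3\ln m+3/2$ and $m+1\le4\ln m+2$ for $1\le m\le7$.

For $m\ge8$, use rounded labels and fix $k$. We have $\Pr(\lambda_k\ge s)\le\psi(s):=(2-s/d_k)^+$, because $\log_2u\ge u-1$ on $[1,2]$. The function $\psi$ is convex and nonincreasing. So Jensen's inequality and \eqref{moment} give $\mu_g\psi(d_h)\le\int\psi\,x_g$ for every $g\in\T_h$. Summing over $g\ni p$ and using \eqref{lp2},
\[
\E[X_p(\lambda_k)]\le\int_0^\infty\psi=2d_k .
\]
For $f\in\T_k$, Lemmas~\ref{lem:load} and~\ref{lem:chain} now give
\[
\E[C_f]\le4d_k+(2+m\Delta)\,d_k/\ln2\le7\kappa\,C_k^{LP}.
\]
Finally, $7\le3\ln m+3/2\le4\ln m+2$ for $m\ge8$.
\end{proof}

\end{document}
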